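# Colored Triangulations with General Weights: A Differential Equation for Four Colors, None for Five

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count properly vertex-colored planar triangulations, with a separate weight for each vertex color and each coloring of a face. For three colors the generating function is known to be algebraic. For four colors we show that it satisfies an algebraic differential equation for all weights, using a genus two parametrization valid at generic positive weights. For five or more colors and algebraically independent weights, it satisfies no such equation. The obstruction is explicit: four-colored triangulations with a bicolored boundary of length $2\ell$, weighted by $p^\ell$, have a differentially algebraic generating function exactly when $p=0$ or $p=4/n^2$ for a positive integer $n$.

## 1. Introduction

Many statistical models on random planar lattices have been solved exactly, by matrix integrals or by combinatorial decompositions. The simplest have algebraic generating functions. Many others have generating functions that are *differentially algebraic* (D-algebraic), meaning that they satisfy a nonzero polynomial equation $P(t,f,f',\dots,f^{(n)})=0$. This class includes the usual parametric solutions by elliptic integrals and theta functions. A series outside it has no solution of those kinds.

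Di Francesco [1] showed that rectangular matrices are suited to problems in which each color has its own weight. His main multi-matrix example is the vertex-tricolored triangulation, first counted in [2] and treated bijectively in [3]. With a weight $tx_i$ per vertex of color $i$ and a marked edge of colors $(12)$, its generating function is

$$
V_1V_2V_3(1-V_1-V_2-V_3),\qquad tx_i=V_i(1-V_j-V_k),\quad \{i,j,k\}=\{1,2,3\}. \tag{1.1}
$$

He then proposed using more matrices to treat more colors, with Interaction-Round-a-Face (IRF) weights. We determine how far (1.1) extends in this direction.

When all weights are equal, Tutte found a differential equation for any number of colors [4]. Bernardi and Bousquet-Mélou extended this to the Potts model [5]. Four colors with equal weights give the three-color problem on a random lattice, studied by Eynard and Kristjansen [6] and solved by Kostov [7]. The related six-vertex model and Eulerian orientations were solved in [9,10].

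Here we allow all local weights. A triangulation is a map on the oriented sphere with faces of degree three; multiple edges are allowed. Its vertices have colors in $\{1,\dots,q\}$, and adjacent vertices have different colors. A vertex of color $i$ has weight $tx_i$. A face colored $i,j,k$ counterclockwise has weight $w_{ijk}=w_{jki}$. Let $E_{ij}(t)$ be the total weight of triangulations with a marked edge of colors $(ij)$. Differential equations are always in the variable $t$.

**Theorem 1.** *Let $E$ be one of the series $E_{ij}$, or their sum over $i<j$.*

*(a) For $q=4$, there is a nonzero polynomial $P$ with integer coefficients such that*
$$P\big(E,\,t\partial_tE,\,\dots,\,(t\partial_t)^nE\big)=0$$
*for all values of the weights. For indeterminate weights, $E$ satisfies no linear differential equation with polynomial coefficients, and so is not algebraic.*

*(b) For $q\ge5$, $E$ is not D-algebraic when the weights are indeterminates or numbers algebraically independent over $\mathbb Q$. The same holds within the family of symmetric weights $w_{ijk}=w_{jik}$.*

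In particular, part (b) applies to almost every choice of positive weights. It rests on an example that needs no genericity assumption. Take four colors and unit weights. Let $T_\ell(t)$ count, by vertices, the rooted triangulations with a boundary of length $2\ell$ colored $1,2,1,2,\dots$, as defined in Sect. 2.1.

**Theorem 2.** *For $p\in\mathbb C$, the series $D_p(t)=\sum_{\ell\ge0}p^\ell T_\ell(t)$ is D-algebraic if and only if $p=0$ or $p=4/n^2$ for a positive integer $n$.*

Thus $D_1$ and $D_4$ are D-algebraic, while the counting series
$$D_2=t+2t^2+12t^3+100t^4+1004t^5+\cdots$$
is not.

We borrow two main ideas. One is the nested loop decomposition of Borot, Bouttier and Guitter [12]. The other is to read a saddle-point equation as a rule for gluing two cuts. It goes back to Hoppe and to Kazakov, Kostov and Nekrasov [8], and underlies [7,9]. Hollowood, Iqbal and Vafa [11] used it to obtain curves of genus two and higher. Differential transcendence has been proved for quadrant walks by difference Galois theory [13]; we use analytic continuation instead.

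Sect. 2 reduces the four-color problem to two coupled bicolored problems, and Sect. 3 solves them. Sect. 4 proves Theorem 2, and Sect. 5 applies it to five colors. Sect. 6 gives consequences for the IRF models of [1]. Appendix A contains the facts on differential equations that we use.

## 2. Rectangular Matrices and Colored Triangulations

### 2.1. Reduction to bicolored maps

Our triangulations are dual to the planar diagrams of the potential

$$
\sum_{i<j}\mathrm{Tr}\,M_{ij}M_{ji}-\frac13\sum_{i,j,k\ \mathrm{distinct}}w_{ijk}\,\mathrm{Tr}\,M_{ij}M_{jk}M_{ki},
$$

where $M_{ij}=M_{ji}^\dagger$ is rectangular. For $q=4$, the integral over $M_{13},M_{14},M_{23},M_{24}$ is Gaussian. We carry out this step directly on maps, so that no large size limit has to be justified. Set

$$y_i=tx_i,\qquad \delta=y_2-y_1,\qquad \tilde\delta=y_4-y_3 .$$

A *$(12)$-disk* of perimeter $2\ell\ge2$ is a properly colored planar map with an outer face of degree $2\ell$ and all other faces triangular. The outer corners have colors $1,2$, and one outer corner of color $1$ is marked. The boundary need not be simple. Let $T_\ell$ be the total weight of these disks, and put $T_0=y_1$. Define $\tilde T_\ell$ in the same way with colors $3,4$. Closing a boundary of length two gives

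$$T_1=y_1y_2+E_{12}. \tag{2.1}$$

Call an edge *mixed* if it joins $\{1,2\}$ to $\{3,4\}$. Every triangle has exactly two mixed edges, so the triangles form closed rings glued along these edges.

Follow a ring with the colors $1,2$ on the right, and record the colors $(i,j)\in\{1,2\}\times\{3,4\}$ of its mixed edges. A triangle changes $i$ to $i'$ with weight $w_{ii'j}$, or changes $j$ to $j'$ with weight $w_{ij'j}$. Give these steps extra weights $\sqrt a$ and $\sqrt b$ respectively. The resulting $4\times4$ transfer matrix $K$ describes a walk on a square. Expanding its determinant in cycles, we get

$$
R(a,b):=\det(1-K)=1-(p_3+p_4)a-(p_1+p_2)b+p_3p_4a^2+p_1p_2b^2-\kappa ab, \tag{2.2}
$$

where

$$
\begin{gathered}
p_1=w_{134}w_{143},\quad p_2=w_{234}w_{243},\quad p_3=w_{123}w_{213},\quad p_4=w_{124}w_{214},\\
\kappa=w_{123}w_{243}w_{214}w_{134}+w_{213}w_{234}w_{124}w_{143}.
\end{gathered}
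$$

Write $-\log R=\sum\rho_{kl}a^kb^l$. Then $k\rho_{kl}$ counts rings with $2k$ sides of colors $(12)$, $2l$ sides of colors $(34)$, and one marked step from $1$ to $2$.

Following [12], keep in a $(12)$-disk only the edges of colors $(12)$ that are connected to the boundary through such edges. They form a rooted bicolored planar map. Each of its inner faces is lined by one ring, which encloses either a single vertex or a $(34)$-disk.

Conversely, the faces of any rooted bicolored map can be filled independently in this way. The root lets us choose a side in each face, and this choice roots the ring and the enclosed disk. A face of degree $2k$ therefore has effective weight

$$g_k=y_3p_3^k+y_4p_4^k+k\sum_{l\ge1}\rho_{kl}\tilde T_l . \tag{2.3}$$

Deleting the root edge of the bicolored map either disconnects it or merges two faces. Hence, for $\ell\ge1$,

$$T_\ell=\sum_{i+j=\ell-1}T_iT_j+\delta\,T_{\ell-1}+\sum_{k\ge1}g_kT_{\ell+k-1}. \tag{2.4}$$

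The same equations hold after exchanging $(1,2,a,T,\delta)$ with $(3,4,b,\tilde T,\tilde\delta)$. Together they determine all the series order by order in $t$. The coefficients are polynomials in the $x_i$, the $p_i$ and $\kappa$.

For unit weights we have

$$R=\prod_{\pm,\pm}\big(1\pm\sqrt a\pm\sqrt b\big),\qquad \rho_{kl}=\frac2{k+l}\binom{2k+2l}{2k}. \tag{2.5}$$

As a check, the recursion gives $E_{12}=2t^3+14t^4+138t^5+\cdots$. These are Tutte's chromatic sums [4] at $q=4$, divided by the $12$ colorings of the root edge.

### 2.2. Planar resolvents

A disk with $n$ vertices has $3n-3-2\ell$ edges. It has at least $\ell$ edges, so $n\ge\ell+1$. The number of rooted planar maps grows only exponentially with the number of edges. Thus, for small $t$ and locally uniformly in the weights,

$$|T_\ell|,\ |\tilde T_\ell|\le (C|t|)^{\ell+1},\qquad |g_k|\le C^k|t|. \tag{2.6}$$

Assume now that the weights are positive, that $x_1\le x_2$ and $x_3\le x_4$, and that $t>0$ is small. Put

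$$W(a)=\sum_{\ell\ge0}\frac{T_\ell}{a^{\ell+1}},\qquad \tilde W(b)=\sum_{\ell\ge0}\frac{\tilde T_\ell}{b^{\ell+1}},\qquad V'(a)=1-\sum_{k\ge1}g_ka^{k-1}.$$

Equation (2.4) becomes $aW^2-(aV'-\delta)W+Q=0$, where $Q$ is the part of $aV'W$ with nonnegative powers of $a$. By (2.6), $V'=1+O(t)$ and $Q=y_1+O(t^2)$ are holomorphic on a fixed disc $|a|\le\varepsilon$. Therefore

$$W=\frac{aV'-\delta-\sqrt\Delta}{2a},\qquad \Delta=(aV'-\delta)^2-4aQ, \tag{2.7}$$

with $\sqrt\Delta=a+O(t)$ on $|a|=\varepsilon$.

By Rouché's theorem, $\Delta$ has exactly two zeros in the disc. Rescaling $a$ by $t$ shows that they are simple and real, with
$$a_\pm=t(\sqrt{x_2}\pm\sqrt{x_1})^2+O(t^2).$$
If $\delta=0$, then $a_-=0$. If $\delta>0$, then $a_->0$ and $\sqrt{\Delta(0)}=-\delta$, so $W$ is regular at $0$. In both cases $W$ is holomorphic outside $I=[a_-,a_+]$, and on this cut

$$W(a+i0)+W(a-i0)=V'(a)-\delta/a . \tag{2.8}$$

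Similarly, $\tilde W$ has a single cut $\tilde I$.

Let $b_\pm(a)$ be the roots of $R(a,b)=0$. For small $a$ they are close to $1/p_1$ and $1/p_2$, and $\partial_a\log R=\sum_\pm b_\pm'/(b_\pm-b)$. Substituting this in (2.3) yields

$$V'(a)=1+\tilde\delta\,\partial_a\log(1-p_4a)+\sum_\pm\tilde W(b_\pm)\,b_\pm'(a). \tag{2.9}$$

We now have to solve (2.8), (2.9) and their counterparts on $\tilde I$.

## 3. Four Colors: A Solution in Genus Two

### 3.1. Gluing the cuts

For generic weights, $R=0$ is a smooth conic with two points at infinity, and both $a$ and $b$ have simple poles at these points. The conic is therefore parametrized by $u\in\mathbb C/2\pi i\mathbb Z$ as

$$a(u)=A\big(\cosh(u-\theta)-\cosh\mu\big),\qquad b(u)=B\big(\cosh(u+\theta)-\cosh\nu\big), \tag{3.1}$$

with $\sinh2\theta\ne0$. Set

$$u_1=\theta-\mu,\quad u_2=\theta+\mu,\quad u_3=-\theta-\nu,\quad u_4=-\theta+\nu .$$

For suitable signs of $\mu$ and $\nu$, comparison with (2.2) gives

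$$\frac1{p_i}=b(u_i)\ \ (i=1,2),\qquad \frac1{p_i}=a(u_i)\ \ (i=3,4),\qquad \kappa=2p_3p_4\frac AB\cosh2\theta . \tag{3.2}$$

Conversely, $A,B,e^\theta,e^\mu,e^\nu$ are algebraic functions of the $p_i$ and $\kappa$. Introduce

$$h_i(u)=\frac12\coth\frac{u-u_i}2,\qquad G_0(u)=\gamma_+e^u+\gamma_-e^{-u},\qquad \gamma_\pm=-\frac{Ae^{\pm\theta}+Be^{\mp\theta}}{4\sinh2\theta}. \tag{3.3}$$

Direct substitution gives

$$
\begin{aligned}
G_0(u)-G_0(2\theta-u)&=-a'(u),& h_i(u)-h_i(2\theta-u)&=\partial_u\log\big(a(u)-a(u_i)\big),\\
G_0(u)-G_0(-2\theta-u)&=b'(u),& h_i(u)-h_i(-2\theta-u)&=\partial_u\log\big(b(u)-b(u_i)\big).
\end{aligned}\tag{3.4}
$$

We further assume that the $u_i$ are distinct, that $\gamma_\pm\ne0$, and that $e^{u_i+u_j}\ne\gamma_-/\gamma_+$ for all $i,j$. The last condition says that the four numbers $G_0(u_i)$ are distinct and are not critical values of $G_0$. Since $\gamma_-/\gamma_+$ varies with $A/B$, these assumptions exclude only a proper algebraic set of weights.

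Take such positive weights, with $x_1<x_2$ and $x_3<x_4$, and let $t>0$ be small. For an auxiliary real constant $c$, define

$$G(u)=c+G_0+W(a)\,a'-\tilde W(b)\,b'+\delta h_2-\tilde\delta h_4 . \tag{3.5}$$

The cut $I$ lifts to two arcs $I_1,I_2$, and $\tilde I$ lifts to two arcs $I_3,I_4$. Each $I_i$ lies within $O(t)$ of $u_i$ and does not contain it.

Let $u\in I_1$ lie above $a\pm i0$, and let $u^*=2\theta-u\in I_2$ lie above $a\mp i0$. By (3.4),

$$
\frac{G(u)-G(u^*)}{a'(u)}=W(a+i0)+W(a-i0)-\sum_\pm\tilde W(b_\pm)b_\pm'-1+\frac\delta a-\tilde\delta\,\partial_a\log(1-p_4a).
$$

This vanishes by (2.8) and (2.9). The same computation on $I_3$ gives $G(u)=G(-2\theta-u)$, again with opposite sides of the cut.

Compactify the cylinder by two points $\infty_\pm$, at $\mathrm{Re}\,u=\pm\infty$. Slit it along the four arcs and make the identifications just found. This adds two handles to a sphere and gives a compact Riemann surface $\Sigma$ of genus two. On the first handle the local coordinate is $a$, or $\sqrt{a-a_\pm}$ at the ends of the slits. The second handle is treated in the same way with $b$.

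The function $G$ is bounded near the seams and continuous across them, so it is meromorphic on $\Sigma$. Its poles are $\infty_+,\infty_-,u_2,u_4$, all simple. Thus $G$ has degree four.

To locate its branch points, put $(\epsilon_1,\dots,\epsilon_4)=(1,1,-1,-1)$. Since $a'/a=h_1+h_2$ and $b'/b=h_3+h_4$, we have

$$G=c+G_0+\sum_{i=1}^4\epsilon_iy_ih_i+\sum_{\ell\ge1}\Big(T_\ell\frac{a'}{a^{\ell+1}}-\tilde T_\ell\frac{b'}{b^{\ell+1}}\Big). \tag{3.6}$$

As $t\to0$, two simple critical points of $G$ approach those of $G_0$. Near $u_i$, the bounds (2.6) give

$$\frac{G(u_i+\sqrt t\,v)-c-G_0(u_i)}{\sqrt t}\longrightarrow G_0'(u_i)\,v+\frac{\epsilon_ix_i}v,$$

locally uniformly for $v\ne0$. This gives two more simple critical points for each $i$. For small $t$ the ten critical values $e_1,\dots,e_{10}$ are distinct. By the Riemann–Hurwitz formula there are no others.

The critical points lie off the slits, in the region where (3.6) converges. Hence $e=(e_1,\dots,e_{10})$ depends analytically on the ten real parameters

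$$\lambda=(p_1,p_2,p_3,p_4,\kappa,y_1,y_2,y_3,y_4,c),$$

which range over an open subset of $\mathbb R^{10}$.

### 3.2. The weights as periods

We now recover $\lambda$ and $E_{12}$ from the covering $G:\Sigma\to\mathbb P^1$.

The differential $du$ changes sign through each handle. Take two copies of the slit sphere, and glue each slit to its partner in the other copy. This gives an unramified double cover $\hat\Sigma$ of $\Sigma$, of genus three. It carries a meromorphic differential $\eta$, equal to $du$ on the first copy and to $-du$ on the second. Let $\mathcal A_i$ be a positively oriented loop tightly surrounding $I_i$ in the first copy.

The differential $\eta$ is characterized by three properties:

- It is odd under exchange of the copies.
- Its only poles are simple ones above $\infty_\pm$, with residues $\mp1$ on the first copy.
- Its period along $\mathcal A_1$ vanishes.

Indeed, the difference of two such differentials is odd and holomorphic. By the gluing, its periods along $\mathcal A_1$ and $\mathcal A_2$ agree, and so do those along $\mathcal A_3$ and $\mathcal A_4$. The four periods sum to zero, so they all vanish. Three of the $\mathcal A_i$ form a system of $a$-cycles on $\hat\Sigma$, and the difference is therefore zero.

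Choose a base point $O$ in the first copy at which $G$ takes a fixed, finite, nonzero regular value. Let $\mathcal B$ and $\tilde{\mathcal B}$ be paths from $O$ to its image in the second copy, crossing $I_1$ and $I_3$ respectively. Up to locally constant multiples of $2\pi i$,

$$
\int_{\mathcal B}\eta=2\theta-2u(O),\qquad \int_{\tilde{\mathcal B}}\eta=-2\theta-2u(O),\qquad u(X)=u(O)+\int_O^X\eta . \tag{3.7}
$$

These formulas give $\theta$ and $u(O)$. Applied to the two other poles of $G$, they give $u_2$ and $u_4$, hence $\mu$ and $\nu$. Next,

$$\log\gamma_\pm=\log G(O)\mp u(O)+\int_O^{\infty_\pm}\Big(\frac{dG}G\mp\eta\Big), \tag{3.8}$$

where the integrand is regular at the endpoint. We obtain $A,B$ from (3.3), and then the $p_i$ and $\kappa$ from (3.2). The vertex weights follow from (3.5):

$$
\begin{aligned}
y_1&=\frac1{2\pi i}\oint_{\mathcal A_1}G\eta,& y_2-y_1&=\mathop{\rm Res}_{u_2}G\eta,\\
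y_3&=-\frac1{2\pi i}\oint_{\mathcal A_3}G\eta,& y_3-y_4&=\mathop{\rm Res}_{u_4}G\eta .
\end{aligned}\tag{3.9}
$$

Finally, integrating $\eta$ near $\infty_\pm$ gives an expansion
$$\pm u=\log(G/\gamma_\pm)+k_1^\pm/G+k_2^\pm/G^2+\cdots.$$
Its inverse is

$$G=\gamma_\pm e^{\pm u}-k_1^\pm\pm d_\pm e^{\mp u}+\cdots,\qquad \pm d_\pm=-\frac{k_2^\pm+(k_1^\pm)^2/2}{\gamma_\pm}.$$

Comparison with (3.6) yields $c=-(k_1^++k_1^-)/2$ and

$$d_\pm=\sum_i\epsilon_iy_ie^{\pm u_i}+\frac{2T_1}Ae^{\pm\theta}-\frac{2\tilde T_1}Be^{\mp\theta}.$$

Eliminating $\tilde T_1$ and using (2.1), we arrive at

$$
E_{12}=\frac A{4\sinh2\theta}\Big(e^\theta d_+-e^{-\theta}d_--2\sum_{i=1}^4\epsilon_iy_i\sinh(u_i+\theta)\Big)-y_1y_2 . \tag{3.10}
$$

Equations (3.7)–(3.10) are the four-color counterpart of (1.1). The ten branch points play the role of $V_1,V_2,V_3$.

### 3.3. The differential equation

We use two classical facts.

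1. Simply branched coverings of the sphere of degree four, with ten branch points, form an algebraic family over a variety étale over the space of branch points [14]. After a further étale base change, a given unramified double cover extends to the family, and the points above a fixed regular value become algebraic sections.
2. In an algebraic family of curves, integrate a rational differential along a continuously varying cycle, or along a path between algebraic sections, avoiding its poles. The integral and all its partial derivatives span a finite-dimensional space over the function field of the base [15].

Fix a parameter value $\lambda^0$ as in Sect. 3.1. Let $e$ vary freely in a complex neighborhood of $e(\lambda^0)$, and transport the coverings and paths by continuity.

Choose an odd differential $\eta_0$ with the required poles and residues. Choose also a generator $\eta_1$ of the one-dimensional space of odd holomorphic differentials. Both can be taken algebraic in $e$. The uniqueness argument of Sect. 3.2 shows that $\oint_{\mathcal A_1}\eta_1\ne0$, so we may set

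$$\eta=\eta_0-\frac{\oint_{\mathcal A_1}\eta_0}{\oint_{\mathcal A_1}\eta_1}\,\eta_1 .$$

The formulas of Sect. 3.2 now define holomorphic functions $\Lambda(e)\in\mathbb C^{10}$ and $\mathcal E(e)$. They are built by rational operations and exponentials from algebraic functions and finitely many integrals of the kind in fact 2. They therefore lie in a field $L$ of finite transcendence degree over $\mathbb C$ that is stable under every $\partial/\partial e_k$.

The glued surfaces vary continuously with $\lambda$, so for real $\lambda$ near $\lambda^0$ they belong to this family. Hence

$$\Lambda(e(\lambda))=\lambda,\qquad \mathcal E(e(\lambda))=E_{12}.$$

There are ten parameters and ten branch points. Differentiating the first identity thus shows that the Jacobian of $\Lambda$ is invertible. Each $\partial/\partial\lambda_j$ is then a combination of the $\partial/\partial e_k$ with coefficients in $L$. In particular, $L$ is stable under $t\partial_t=\sum y_i\partial_{y_i}$.

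The functions $(t\partial_t)^mE_{12}$, $m\ge0$, are consequently algebraically dependent over $\mathbb C$. The relation holds on an open set of parameters. By (2.6) and the identity theorem, it holds as an identity of formal series with indeterminate weights. By (A1) in the appendix, its coefficients can be taken to be integers.

Every $E_{ij}$ satisfies the same relation, by relabeling the colors. All the series $(t\partial_t)^mE_{ij}$ thus generate a field of finite transcendence degree over $\mathbb Q$. So the sum of the $E_{ij}$ satisfies a relation of the same form. This proves the first assertion of Theorem 1(a).

### 3.4. A signed example: Eulerian orientations

Every triangle has exactly one edge of colors $(13)$ or $(24)$. Erasing these edges leaves a quadrangulation in which adjacent colors differ by $\pm1$ modulo $4$. A face with two, three or four distinct colors can be split back into triangles in zero, one or two ways, respectively.

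Take $w_{123}=w_{213}=-1$ and all other weights equal to $1$. A face with three colors then has weight $1$, and the two splittings of a face with four colors cancel. In the remaining configurations, the increments $\pm1$ sum to zero around every face. The colors therefore lift uniquely to integer labels, once those of the root edge are fixed.

So $E_{12}$ counts the colorful labeled quadrangulations of Bousquet-Mélou and Elvey Price [10]. They prove that those with $n$ faces are twice as numerous as rooted planar Eulerian orientations with $n$ edges. They also prove that the generating function satisfies no linear differential equation with polynomial coefficients.

One third of the edges were erased, and $E_{12}=E_{23}=E_{34}=E_{14}$, so the sum of the $E_{ij}$ is $6E_{12}$. Specialization, as in (A2), completes the proof of Theorem 1(a).

## 4. Bicolored Boundaries: Differential Transcendence

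### 4.1. A family of tori

Take unit weights, so that $\tilde W=W$, and let $t>0$ be small. Put $r=\sqrt{a_+}$ and $\omega(\zeta)=2\zeta W(\zeta^2)$. By (2.7), $\omega$ is odd, bounded and holomorphic outside $[-r,r]$, with $\omega\sim2t/\zeta$ at infinity. The series of Theorem 2 is

$$D_p=\frac\alpha2\,\omega(\alpha),\qquad p=\alpha^{-2}. \tag{4.1}$$

The case $p=0$ is trivial. We must show that, for $\alpha\ne0$, $\omega(\alpha)$ is D-algebraic exactly when $2\alpha\in\mathbb Z$.

By (2.5), $b_\pm=(\zeta\pm1)^2$. So (2.8) and (2.9) reduce to the equation known from [7,8]:

$$\omega(\zeta+i0)+\omega(\zeta-i0)-\omega(\zeta+1)-\omega(\zeta-1)=2\zeta\qquad(-r<\zeta<r).$$

Equivalently, the function

$$\Phi(\zeta)=\zeta^2+\omega(\zeta+\tfrac12)-\omega(\zeta-\tfrac12) \tag{4.2}$$

satisfies $\Phi(\zeta+\frac12\pm i0)=\Phi(\zeta-\frac12\mp i0)$ for $-r<\zeta<r$.

We continue $\Phi$ in the parameter $r$. Let $h$ be a smooth, odd, real function of period $1$ that vanishes near the integers, and set

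$$H(x+iy)=x+i\big(y+h(x)\big).$$

This homeomorphism is odd and commutes with $\zeta\mapsto\zeta+1$. Let $\mathcal U$ be the union of $\{r:\mathrm{Im}\,H(r)>0\}$ and a small disc around a small positive number $r_0$. For $r\in\mathcal U$, consider the arc

$$\Gamma_r=H^{-1}\big([-H(r),H(r)]\big).$$

It joins $-r$ to $r$, is symmetric about $0$, and is disjoint from $\Gamma_r+1$. Near $r_0$ it is straight. Bending an arc by a periodic function to avoid a chord of given length is a device of Lévy [17].

Slit the sphere along $\Gamma_r\pm\frac12$, and glue opposite sides of the two slits by the unit translation. The result is a torus $\Sigma_r$. These tori form a proper holomorphic family over $\mathcal U$. Its charts are $(\zeta,r)$, continued by translation across the seams, $(1/\zeta,r)$ at infinity, and $\big(\sqrt{\zeta-\frac12\mp r},\,r\big)$ at the ends of the slits.

On a torus, the functions with at most a double pole at one given point and no other pole form a space of dimension two. For the point $\infty$ of $\Sigma_r$ they are even in $\zeta$, since their odd parts have at most one simple pole. There is thus a unique such function with

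$$\Phi(\zeta;r)=\zeta^2-\frac{2t(r)}{\zeta^2}+O(\zeta^{-4}), \tag{4.3}$$

and this expansion defines $t(r)$.

In a proper holomorphic family, spaces of sections of constant dimension form a holomorphic vector bundle, by Grauert's theorem [16]. Hence $\Phi$ is holomorphic in the above charts away from its pole. Also $t(r)$ is holomorphic and single-valued on $\mathcal U$.

For real $r$ near $r_0$, uniqueness identifies $\Phi(\zeta;r)$ with (4.2), and $t(r)$ with the counting variable $t$. We choose $r_0$ so that $t'(r_0)\ne0$.

### 4.2. Analytic continuation

Suppose that $2\alpha\notin\mathbb Z$. We can then arrange that $H(\alpha)$ is not real. If $\alpha$ is not real, take $h=0$. If it is real, choose $h$ with $h(\alpha)\ne0$; this is possible because oddness and periodicity force $h$ to vanish only on $\frac12\mathbb Z$. Replacing $\alpha$ by $-\alpha$ if necessary, we assume $\mathrm{Im}\,H(\alpha)>0$. We also take $r_0$ much smaller than the distance from $\alpha$ to $\mathbb Z$.

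For $k\in\mathbb Z$, put $\zeta_k=\alpha+k+\frac12$ and $\phi_k(r)=\Phi(\zeta_k;r)$. Near $r_0$, telescoping (4.2) gives

$$\omega(\alpha)=-\sum_{k\ge0}\big(\phi_k(r)-\zeta_k^2\big). \tag{4.4}$$

By (4.3), the tail of this series converges uniformly on compact subsets of $\mathcal U$.

The point $\alpha+k$ belongs to $\Gamma_r$ exactly when $r$ lies on the curved half-line

$$L_k=H^{-1}\big((H(\alpha)+k)\cdot[1,\infty)\big).$$

These half-lines are disjoint and locally finite. Their complement $\mathcal U_0$ in $\mathcal U$ is connected, as one sees by moving $H(r)$ radially towards $0$. All the $\phi_k$ are holomorphic and single-valued on $\mathcal U_0$.

When $r$ crosses $L_k$ away from its tip, $\zeta_k$ passes through the slit $\Gamma_r+\frac12$, and $\zeta_{k-1}$ passes through $\Gamma_r-\frac12$. No other $\zeta_j$ meets a slit. By the gluing rule, analytic continuation across $L_k$ exchanges $\phi_{k-1}$ and $\phi_k$ and fixes the other $\phi_j$.

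Since $\mathcal U_0$ is connected, a loop based at $r_0$ can make any finite sequence of crossings. Every permutation of finitely many $\phi_k$ is therefore realized by analytic continuation. This has two consequences.

First, the $\phi_k$ are linearly independent over $\mathbb C$. Given a finite relation $\sum c_j\phi_j=0$, exchange an index $k$ with a large index $l$ that does not occur in it. Subtracting the two relations gives $c_k(\phi_k-\phi_l)=0$. Since $\phi_l(r_0)\to\infty$ as $l\to\infty$, we get $c_k=0$. In particular, the functions

$$f_m=\phi_m-\phi_{-m-1},\qquad m\ge0,$$

are linearly independent.

Second, take a finite set $S$ of nonnegative integers, and exchange $m$ with $-m-1$ for each $m\in S$. This continues (4.4) into

$$\omega(\alpha)+\sum_{m\in S}f_m . \tag{4.5}$$

Both $t(r)$ and $\partial_t=t'(r)^{-1}\partial_r$ are single-valued. A differential equation in $t$ for $\omega(\alpha)$ would therefore hold for all the functions (4.5). By (A4), this is impossible. Hence $D_p$ is not D-algebraic when $2\alpha\notin\mathbb Z$.

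### 4.3. The exceptional weights

For the converse we use the elliptic form of the solution [7,8]. Write $\Sigma_r=\mathbb C/(\pi\mathbb Z+\pi\tau\mathbb Z)$, with coordinate $v$ vanishing at $\zeta=\infty$. Let the period $\pi$ correspond to a loop around one slit.

Then $\zeta$ is an odd function of $v$ with simple poles on the lattice. For a suitable sign of $v$, its increments along the two periods are $0$ and $-1$. These properties determine $\zeta$, and expansion at $v=0$ then determines $\Phi$ and $t$:

$$
\zeta=\frac1{2i}\,\partial_v\log\vartheta_1(v|\tau),\qquad \Phi=\frac{\partial_v^2\log\vartheta_1(v|\tau)+\mathsf E_2}4,\qquad t=\frac{\mathsf E_2^2-\mathsf E_4}{288}. \tag{4.6}
$$

Here $\vartheta_1$ is Jacobi's odd theta function, and the $\mathsf E_{2k}(\tau)$ are the normalized Eisenstein series.

Fix a value $\zeta_*$ other than an end of a slit, and define $v(\tau)$ locally by $\zeta=\zeta_*$. Consider the field generated by $\mathsf E_2,\mathsf E_4,\mathsf E_6$ and the values at $v(\tau)$ of the $\partial_v^j\log\vartheta_1$, $j\ge1$. It is finitely generated, by the Weierstrass equation. It is stable under $d/d\tau$, by the heat equation and Ramanujan's identities. It contains $t$ and $\Phi(\zeta_*)$, so $\Phi(\zeta_*)$ is D-algebraic in $t$.

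Since $\omega$ is odd, (4.2) gives

$$\omega(\tfrac12)=\tfrac12\Phi(0),\qquad \omega(1)=\tfrac12\big(\Phi(\tfrac12+i0)+\Phi(\tfrac12-i0)\big)-\tfrac14 .$$

Repeated use of (4.2) expresses $\omega(n/2)$, for every integer $n\ne0$, as a finite linear combination of values of $\Phi$ and a constant. It is therefore D-algebraic. This completes the proof of Theorem 2.

## 5. More Matrices: Five or More Colors

A vertex of a fifth color can create the boundary studied in Sect. 4. Give weight $1$ to all vertices and faces that use only the colors $1,2,3,4$. Set

$$x_5=z,\qquad w_{125}=w_{215}=s, \tag{5.1}$$

and set every other weight to zero.

Consider a triangulation of nonzero weight with exactly one vertex of color $5$. Deleting that vertex leaves a $(12)$-disk, and a marked edge of colors $(15)$ becomes a marked corner of color $1$. Hence

$$E_{15}=z\,t\,(D_{s^2}-t)+O(z^2). \tag{5.2}$$

If $E_{15}$ were D-algebraic, so would be $E_{15}/z$. By (A2) at $z=0$, so would be $D_{s^2}$. Theorem 2 and (A1) now give an explicit family of examples:

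*For the weights (5.1), with $s\ne0$, $2/s\notin\mathbb Z$ and $z$ transcendental over $\mathbb Q(s)$, the series $E_{15}$ is not D-algebraic.*

These weights are symmetric. By (A2), $E_{15}$ is not D-algebraic for indeterminate weights, in either the general or the symmetric family. Relabeling gives the same result for every $E_{ij}$.

It remains to treat the sum $E=\sum_{i<j}E_{ij}$. Keep $s$ and $z$ indeterminate in (5.1), and write $E=E^{(0)}+zE^{(1)}+\cdots$. If $E$ were D-algebraic, then (A1)–(A3) would show in turn that $E^{(0)}$, $E^{(1)}$ and $s\partial_sE^{(1)}$ are D-algebraic.

A triangulation with $n$ vertices has $3n-6$ edges. If it has $\ell$ edges of colors $(15)$, it carries the factor $s^{2\ell}$. Therefore

$$s\partial_sE^{(1)}=6\,(t\partial_t-2)\big[t\,(D_{s^2}-t)\big].$$

So $D_{s^2}$ would be D-algebraic, and specializing to $s=\sqrt2$ would contradict Theorem 2. By (A1), indeterminates may be replaced by algebraically independent numbers. This proves Theorem 1(b).

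## 6. IRF Models and Concluding Remarks

With general local weights, properly colored triangulations are algebraic for three colors, D-algebraic but not algebraic for four, and not D-algebraic from five on.

In the general IRF models of [1], adjacent vertices may have the same state, and loops are allowed. Each state has its own vertex weight, and each cyclic sequence of states around a face has its own face weight. Fewer states then suffice for the obstruction to appear. We again write $E_{ij}$ for the series with a marked edge between distinct states $i,j$.

### 6.1. Three states on quadrangulations

Erase the edges of colors $(13)$ and $(24)$ from a disk with unit weights, as in Sect. 3.4. Merge the colors $1,2$ into a state $+$, and the colors $3,4$ into a state $-$. The colors can be recovered from the parity of the distance to the root.

Thus $T_\ell$ counts two-state quadrangulations with a boundary of length $2\ell$ in state $+$. The faces $(+,+,+,-)$ and $(-,-,-,+)$ have weight $1$, the face $(+,+,-,-)$ has weight $2$, and all others have weight $0$.

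Add a third state $*$ with vertex weight $tz$, allowed only in faces $(+,+,+,*)$ of weight $p$. Deleting a single vertex in state $*$ gives, as in (5.2),

$$E_{+*}=z\,t\,(D_p-t)+O(z^2).$$

### 6.2. Four states on triangulations

Take states in $\mathbb Z/3\mathbb Z$. Give the faces $(i,i,i\pm1)$ weight $\pm1$, and all other faces weight $0$. Let $S_l$ count rooted disks with a boundary of length $l$ in state $0$, with weight $t$ per vertex.

The symmetry $i\mapsto-i$ changes the sign of every face weight, and the number of triangles has the parity of $l$. Hence $S_l=0$ for odd $l$.

We decompose disks as in Sect. 2.1. A ring leads from state $i$ to state $i+1$ or $i-1$. With weights $\sqrt a$ and $\sqrt b$ per outer and inner side, these two kinds of rings together have generating function
$$-\log\big(1-(\sqrt a-\sqrt b)^2\big).$$
Faces of odd degree therefore get effective weight $0$. A face of degree $2k$ gets weight $k\sum_{l\ge0}\rho_{kl}S_{2l}$, with $\rho_{kl}$ as in (2.5). The recursion is again (2.3)–(2.4), so $S_{2\ell}=T_\ell$.

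Add a fourth state $*$ with vertex weight $tz$, allowed only in faces $(0,0,*)$ of weight $s$. Then

$$E_{0*}=z\,t\,(D_{s^2}-t)+O(z^2).$$

Applying Theorem 2, (A1) and (A2) to these two examples gives the following.

**Corollary.** *For the general $q$-state IRF model with indeterminate or algebraically independent weights, the series $E_{ij}$, $i\ne j$, are not D-algebraic on planar quadrangulations when $q\ge3$, or on planar triangulations when $q\ge4$.*

These statements do not exclude special weights; Tutte's equal weights, for example, are D-algebraic for every $q$. Our argument does not decide the general two-state model on quadrangulations or the general three-state model on triangulations. We have also not computed the polynomial $P$ of Theorem 1(a).

## Appendix A. Facts on Algebraic Differential Equations

Let $F$ be a field of characteristic zero.

**(A1) Closure and change of field.** A series $f\in F[[t]]$ is D-algebraic exactly when $F(t,f,f',\dots)$ has finite transcendence degree over $F$. Consequently, sums, products and derivatives of D-algebraic series are D-algebraic. So is any solution of a nontrivial linear differential equation whose coefficients and right-hand side are D-algebraic.

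A differential equation for $f$ is a linear dependence among monomials in $t,f,f',\dots$. Its existence is therefore unaffected by extending the field of constants.

**(A2) Specialization.** Let $f\in F[z][[t]]$ be D-algebraic over $F(z)$, and let $z_0\in F$. Then $f|_{z=z_0}$ is D-algebraic over $F$. To see this, clear denominators in the equation, divide by the largest possible power of $z-z_0$, and set $z=z_0$. Linear equations remain linear. Several parameters can be specialized one at a time.

**(A3) Derivatives in a parameter.** For $f$ as in (A2), $\partial_zf$ is D-algebraic. Choose an equation $P=0$ for $f$ of least order $n$, and then of least degree in $f^{(n)}$. The derivative $\partial P/\partial f^{(n)}$ does not vanish at $f$. Applying $\partial_z$ to the equation thus gives a nontrivial linear equation for $\partial_zf$, and (A1) applies.

**(A4) Infinitely many independent branches.** *Let $f,f_0,f_1,\dots$ be meromorphic germs in $t$ at one point, with the $f_m$ linearly independent over $\mathbb C$. No nonzero algebraic differential equation is satisfied by all the germs $f+\sum_{m\in S}f_m$, with $S$ finite.*

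Let $\mathcal M$ be the field of meromorphic germs, and write $Jg=(g,g',\dots,g^{(n)})$. Suppose that a nonzero polynomial $P\in\mathcal M[X_0,\dots,X_n]$ vanishes at every $Jf+\sum_{m\in S}Jf_m$. Its total degree $d$ is positive. Let $P_d$ be its part of degree $d$, and let $\Psi$ be the symmetric $d$-linear form with $\Psi(X,\dots,X)=d!\,P_d(X)$.

For distinct indices $m_1,\dots,m_d$, taking $d$ successive differences gives

$$
\Psi(Jf_{m_1},\dots,Jf_{m_d})=\sum_{S\subset\{m_1,\dots,m_d\}}(-1)^{d-|S|}\,P\Big(Jf+\sum_{m\in S}Jf_m\Big)=0 .
$$

Any $n+1$ of the vectors $Jf_m$ form a basis of $\mathcal M^{n+1}$, because linearly independent meromorphic germs have a nonzero Wronskian. Choose $d$ such bases with disjoint sets of indices, one for each argument of $\Psi$. The last identity gives $\Psi=0$. Hence $P_d=0$, a contradiction.
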